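\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,natbib,algorithm,hyperref}
\usepackage[noend]{algpseudocode}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{asmp}{Assumption}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rem}{Remark}[section]
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\one}{\mathbb{I}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\wt}{\widetilde}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\comp}{\operatorname{comp}(\cF)}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\Follow}{\mathsf{Follow}}
\newcommand{\Scratch}{\mathsf{Scratch}}
\newcommand{\Audit}{\mathsf{Audit}}
\newcommand{\Kick}{\mathsf{Kick}}
\newcommand{\Guard}{\mathsf{Guard}}
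\newcommand{\Identify}{\mathsf{Identify}}
\allowdisplaybreaks

\title{Continuous Control with Contexts, without Realizability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An agent that faces many environments can use a decoder to turn the context of an unseen environment into a controller. Existing no-regret guarantees for the contextual linear quadratic regulator (LQR) assume that the context determines the dynamics through a map in a known class. We remove this assumption. An adversary chooses the context and the unknown dynamics afresh in each of $K$ episodes of length $H$. The agent has a stabilizing backup gain and competes with the best stabilizing decoder among $N$ candidates. We achieve regret $\wt O(\sqrt{KH\log N}+H\log N)$ once $H$ exceeds a polynomial in the system parameters, a threshold independent of $K$ and $N$. The first term is necessary even under realizability. When the gain is linear in known features of the context, the algorithm runs in polynomial time. For i.i.d.\ environments, $\wt O(H\log N/\epsilon)$ episodes suffice to come within $\epsilon$ of the best decoder on an unseen environment. A condition on the episode length is necessary: without one, regret can remain linear for $2^H$ episodes.
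\end{abstract}

\section{Introduction}
\label{sec:intro}
A description of a task is useful even when it is incomplete. The mass of an object says a good deal about how to push it, although the friction, which nobody has measured, differs from one object to the next. An agent should learn to get as much out of such a description as it can.

\citet{du2019} gave a theory of this kind of learning for continuous control. Their agent meets a new linear quadratic regulator (LQR) in each episode, sees its context, and controls it for one trajectory. It learns a \emph{decoder} that converts contexts into controllers, with $\wt O(\sqrt K)$ regret over $K$ episodes and sample complexity $\wt O(1/\epsilon^2)$. Their analysis requires \emph{realizability}: the system matrices must be an exact linear function of the context. A single unmeasured parameter that varies between environments violates this requirement, and enlarging the function class does not restore it.

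Without realizability, the natural goal is to control as well as the best decoder in the class. The standard tools fall short of it. The decoder that predicts best need not control best. Learning each system separately costs order $K\sqrt H$ for episodes of length $H$. Evaluating decoders on a model fitted to one trajectory leaves a bias that does not shrink with $K$. Treating $N$ decoders as bandit arms gives regret proportional to $\sqrt N$, which is exponential in the number of parameters. We therefore ask:
\begin{center}
\textbf{Can an agent match the best decoder when nothing is assumed\\ about how the dynamics depend on the context?}
\end{center}

We show that it can, at the rate that is optimal under realizability. Contexts and dynamics may be adversarial, and all decoders other than the comparator may destabilize the system. If $H$ is at least a polynomial in the dimension and the stability parameter, our algorithm has regret $\wt O(\sqrt{KH\log N}+H\log N)$. The cost of the best decoder enters with coefficient one, and there is no term for misspecification or for variation of the dynamics. For linear gain schedules with $m$ parameters, $\log N$ becomes $m$ up to logarithms, and the algorithm runs in polynomial time. To our knowledge, this is new even without contexts, where the comparator is the best fixed gain.

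The main difficulty is that the LQR cost is not convex in the gain. Our starting point is that its negative curvature is bounded by its own suboptimality. If $\cE(G)$ is the excess cost per step of the gain $G$, then for stable gains
\begin{equation}\label{eq:key}
\cE(G)\ge \cE(\bar G)+\langle\nabla\cE(\bar G),G-\bar G\rangle+\Big(\frac12-\lambda\cE(\bar G)\Big)\|G-\bar G\|_F^2,
\end{equation}
where $\lambda$ is polynomial in the stability parameter. Suppose that the gains proposed by the decoders have mean $\bar G$ and variance $V$. By \eqref{eq:key}, their average excess cost is at least $(1-\lambda V)\cE(\bar G)+V/2$. Now let the agent use $\bar G$ with probability $1-\lambda V$, and otherwise learn the current system from scratch to a \emph{fixed} accuracy $s\ll1/\lambda$. It then beats the average decoder by a multiple of $V$, whatever the system is. This margin pays for the noise in a nearly unbiased gradient estimate, which needs only one perturbed input.

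\paragraph{Organization}
Section~\ref{sec:rel} reviews earlier work, and Section~\ref{sec:pre} defines the problem. Section~\ref{sec:alg} gives the algorithm and its guarantees. Section~\ref{sec:lower} states two lower bounds, and Section~\ref{sec:con} concludes. The proofs are in the appendix.

\section{Related Work}
\label{sec:rel}
For a single unknown LQR, regret of order $\sqrt T$ in $T$ steps is achievable \citep{abbasi2011,cohen2019,mania2019} and unavoidable \citep{simchowitz2020,cassel2020}. \citet{du2019} introduced the contextual problem, and \citet{kakade2020} treated dynamics that are linear in general known features. Both assume realizability. \citet{lee2024} allow a misspecified representation and bound the regret against the true optimum, with a term linear in $T$. Guarantees for learning one controller for many systems typically involve a measure of their heterogeneity; see \citet{toso2026} and the discussion in \citet{fujinami2026}.

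When unknown dynamics change over time, the dynamic regret bounds of \citet{luo2022} require sublinear total variation. \citet{minasyan2021} let the dynamics change at every step. Against fixed gains they give an inefficient algorithm with a nonparametric rate, and they show that offline planning is NP-hard. Our dynamics have linear total variation but are constant within an episode. For $N$ black-box controllers on an unknown system, \citet{li2023} obtain regret of order $N^{1/3}T^{2/3}$. \citet{xu2026} obtains $\sqrt{T\log N}$ when the dynamics are known.

Several of our tools come from elsewhere. \citet{neu2020} showed that the binary loss admits fast rates if the learner abstains with a probability proportional to the disagreement among experts. Learning from scratch plays the role of abstention here. Paying for estimation noise with curvature is familiar from bandit optimization \citep{hazan2014} and aggregation \citep{hoeven2022}. Exponential weights with a Gaussian prior is a form of online Newton step \citep{hoeven2018}. The cost difference and gradient domination arguments behind \eqref{eq:key} follow \citet{fazel2018}, and our gradient estimator is that of \citet{williams1992}. Our first lower bound adapts the instance of \citet{cassel2020}. The second draws on the use of parities for adversarial transitions \citep{abbasi2013} and for learning under communication limits \citep{steinhardt2016}.

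\section{Preliminaries}
\label{sec:pre}
\paragraph{Notations.}
Let $[n]=\{1,\dots,n\}$. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|\cdot\|_F$ and $\langle\cdot,\cdot\rangle$ for the Frobenius norm and inner product. States lie in $\RR^d$ and inputs in $\RR^{d'}$. We put $\bar d=d+d'$ and $T=KH$. The notation $\wt O$ hides a factor $(\kappa\bar d\log T)^{O(1)}$, where $\kappa$ is the parameter of Assumption~\ref{asmp}.

\paragraph{Finite Horizon Linear Quadratic Regulator.}
An environment consists of dynamics $M=[A,B]$ and cost matrices $Q\succeq I$, $R\succeq I$ and $Q_f\succeq0$. With independent noise vectors $w_h\sim\mathcal N(0,I)$, the state follows
\[
x_1=w_1,\qquad x_{h+1}=Ax_h+Bu_h+w_{h+1}\quad(h\in[H]).
\]
The costs are $c_h=x_h^\top Qx_h+u_h^\top Ru_h$ for $h\in[H]$ and $c_{H+1}=x_{H+1}^\top Q_fx_{H+1}$. A policy $\pi$ may be randomized and history dependent. Define
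\[
J(\pi)=\EE\sum_{h=1}^{H+1}c_h,\qquad J^*=\inf_\pi J(\pi),\qquad \cE(\pi)=\frac{J(\pi)-J^*}{H}\ge0 .
\]
The optimal policy has the form $u_h=G_h^*x_h$, and completing the square gives
\begin{equation}\label{eq:square}
J(\pi)-J^*\ge\sum_{h=1}^H\EE\|u_h-G_h^*x_h\|^2 .
\end{equation}

We identify a \emph{gain} $G\in\RR^{d'\times d}$ with the policy $u_h=Gx_h$. Let $L_G=A+BG$ and
\[
P_G=P_G(M)=\sum_{j\ge0}(L_G^j)^\top(Q+G^\top RG)L_G^j .
\]
The gain is \emph{$\kappa$-stable} if this series converges and $P_G\preceq\kappa I$. In that case $L_G^\top P_GL_G\preceq(1-1/\kappa)P_G$, so
\begin{equation}\label{eq:decay}
\|L_G^j\|^2\le\kappa(1-1/\kappa)^j,\qquad \|G\|^2\le\kappa,\qquad\|G\|_F^2\le\kappa d .
\end{equation}
If $M$ is stabilizable, let $P_*$ be the solution of its algebraic Riccati equation and $G_*$ the associated \emph{Riccati gain}. Then $P_{G_*}=P_*$, and every stabilizing $G$ satisfies
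\begin{equation}\label{eq:riccati}
P_G-P_*\succeq(G-G_*)^\top(G-G_*).
\end{equation}

\paragraph{Learning to Control LQR with Arbitrary Contexts.}
Before episode $k$, an adversary who knows the past chooses an environment and a context $z_k$. The agent sees the context, which includes the cost matrices and a \emph{backup gain} $G_0$. It does not see $M$. It then plays a policy $\wt\pi_k$ for one trajectory. We write $J_k$ and $\cE_k$ for the costs in this environment.

A \emph{decoder} is a map $f$ from contexts to gains. It is \emph{admissible} if, almost surely, $f(z_k)$ is $\kappa$-stable in environment $k$ for every $k$. The agent has a class $\cF$ of decoders and does not know which of them are admissible.

\begin{defn}[Agnostic Contextual Control]
In the online problem, the agent seeks to bound, for every admissible $f\in\cF$,
\[
\Reg(f)=\EE\sum_{k=1}^K\big[J_k(\wt\pi_k)-J_k(f(z_k))\big].
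\]
In the transfer problem, the pairs of context and environment are i.i.d. After $K$ episodes the agent outputs a rule $z\mapsto\hat\pi_z$. On a fresh pair it should satisfy $\EE[J(\hat\pi_z)-J(f(z))]\le\epsilon$ for every admissible $f\in\cF$.
\end{defn}

We consider two kinds of classes, each with a prior $p_1$ and a complexity.
\begin{itemize}
\item A \emph{finite class} consists of $N\ge2$ arbitrary decoders. The prior is uniform and $\comp=\log N$. We replace any output of Frobenius norm above $g:=\sqrt{2\kappa d}$ by $0$. This does not affect admissible decoders.
\item A \emph{linear class} consists of the gain schedules $f_\theta(z)=\Phi(z)\theta$ with $\theta\in\RR^m$ and $\|\theta\|\le c_\theta$, where $c_\theta\ge1$. Here $\Phi(z)$ is a known linear map with $\|\Phi(z)\theta\|_F\le\|\theta\|$. The prior is $\mathcal N(0,c_\theta^2I)$ on all of $\RR^m$, and $\comp=3m\log(mc_\theta T)$. Fixed gains are the case $m=dd'$ with $\Phi(z)$ the identity.
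\end{itemize}

\section{Main Algorithm}
\label{sec:alg}
\paragraph{Algorithm}
The agent keeps a distribution $p_k$ over decoders. Given the context, it computes the mean $\bar G$ and the variance $V$ of the proposed gains. Its policies are built from two subroutines. Their parameters are collected in Appendix~\ref{sec:params}, and $\xi_1,\xi_2,\dots$ are independent $\mathcal N(0,I_{d'})$ vectors.
\begin{itemize}
\item $\Identify$ plays $u_h=G_0x_h+\xi_h$ for the first $n$ steps and fits $\hat M$ by least squares. If $\hat M$ is stabilizable and its Riccati solution satisfies $\hat P\preceq2\kappa I$, it returns the Riccati gain $\hat G$ and $\hat\jmath=\tr\hat P$. Otherwise it returns $\hat G=G_0$ and $\hat\jmath=0$.
\item $\Guard(G,X)$ plays $u_h=Gx_h$ until it first sees $\|x_h\|>X$. From that step on it plays $u_h=G_0x_h$.
\end{itemize}
Each episode uses one of four policies.
\begin{itemize}
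\item $\Follow$ runs $\Guard(\bar G,X_2)$ and records $Y=\frac1H\sum_{h=1}^{H+1}c_h$.
\item $\Scratch$ runs $\Identify$ and then $\Guard(\hat G,X_1)$.
\item $\Audit$ runs $\Identify$ and then $\Guard(\bar G,X_2)$, and records $\hat\jmath$.
\item $\Kick$ runs $\Guard(\bar G,X_2)$, but adds $\xi_t$ to the input at one uniformly random step $t\in[H]$. It records
\[
Z=\Big(\sum_{h=t}^{\min\{t+\tau,H+1\}}c_h\Big)\xi_tx_t^\top,\qquad
\Pi=(1+\|Z\|_F)\,\one\Big\{\max_{h\le H+1}\|x_h\|>X_1\Big\}.
\]
\end{itemize}
After they are computed, any of $Y,Z,\Pi$ with Frobenius norm above $\Lambda_0$ is replaced by zero. We call this \emph{clipping}. The statistic $Z$ estimates the gradient in \eqref{eq:key}, and $Y-\hat\jmath$ estimates $\cE(\bar G)$. The penalty $\Pi$ offsets the gradient estimate when $\bar G$ is unstable. Algorithm~\ref{alg} combines these with importance weights:
\begin{equation}\label{eq:est}
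\hat\gamma=\frac{\one\{\Kick\}}{\rho}Z,\qquad
\hat U=\frac{\one\{\Follow\}}{1-q_k-2\rho}Y-\frac{\one\{\Audit\}}{\rho}\hat\jmath+\frac{\one\{\Kick\}}{\rho}\Pi .
\end{equation}
We write $\pi_k$ for the policy without probes, which runs $\Scratch$ with probability $q_k$ and $\Follow$ otherwise. It is a function of $p_k$ and the context.

\begin{algorithm}[t]
\caption{Agnostic Continuous Control with Contexts}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Input} prior $p_1$ and probing rate $\rho\le1/\Lambda$; set $\eta=\rho/\Lambda$;
\For{episode $k=1,\dots,K$}
\State Observe $z_k$; let $\bar G=\EE_{f\sim p_k}f(z_k)$ and $V=\EE_{f\sim p_k}\|f(z_k)-\bar G\|_F^2$;
\If{$V>1/(4\lambda)$ or $\|\bar G\|_F>2g$}
\State Set $q_k=1$ and run $\Scratch$;
\State $\ell_k(G)\gets\frac14\|G-\hat G\|_F^2$;
\Else
\State Set $q_k=\lambda V$;
\State Run $\Scratch,\Audit,\Kick,\Follow$ with probabilities $q_k,\ \rho,\ \rho,\ 1-q_k-2\rho$;
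\State $\ell_k(G)\gets\langle\hat\gamma,G-\bar G\rangle+(\frac14-\lambda\hat U)\|G-\bar G\|_F^2$, using \eqref{eq:est};
\EndIf
\State $p_{k+1}(df)\propto\exp(-\eta\ell_k(f(z_k)))\,p_k(df)$;
\EndFor
\State \textbf{output} the rule that maps a context to $\pi_k$, for a uniformly random $k\in[K]$.
\end{algorithmic}
\end{algorithm}

The losses $\ell_k$ are quadratic but may be concave. We show that for a linear class $p_k$ nevertheless remains a proper Gaussian. An update then changes only a mean vector and a precision matrix. An episode takes $\mathrm{poly}(m,\bar d,H)$ arithmetic operations and at most one Riccati solve. For a finite class the running time is linear in $N$.

\subsection{Algorithm Analysis}
\begin{asmp}\label{asmp}
For a known $\kappa\ge2$, every environment satisfies
\[
\|M\|\le\kappa,\qquad I\preceq Q\preceq\kappa I,\qquad I\preceq R\preceq\kappa I,\qquad0\preceq Q_f\preceq\kappa I,
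\]
and its backup gain $G_0$ is $\kappa$-stable.
\end{asmp}
A stabilizing gain is a customary input in online LQR. Without one, the cost of controlling even a single system can be exponential in the dimension \citep{chen2021}. The assumption relates neither the dynamics to the decoders nor one environment to another.

Throughout this subsection, Assumption~\ref{asmp} holds, $\cF$ is a finite or linear class, and
\begin{equation}\label{eq:H}
H\ge(\kappa\bar d)^{c_0}
\end{equation}
for a sufficiently large universal constant $c_0$. This condition involves neither $K$ nor $\cF$.

\begin{thm}[Transfer]\label{thm:transfer}
In the transfer problem, Algorithm~\ref{alg} with $\rho=1/\Lambda$ satisfies, for every admissible $f\in\cF$,
\[
\EE\big[J(\hat\pi_z)-J(f(z))\big]\le\wt O\big(H\comp/K\big).
\]
The probability that $\hat\pi_z$ runs $\Scratch$ in the new environment is $\wt O\big(\EE\,\cE(f(z))+\comp/K\big)$.
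\end{thm}
Thus $\wt O(H\comp/\epsilon)$ environments suffice. If some decoder is close to optimal, the agent almost always controls the new system without any identification.

\begin{thm}[Regret]\label{thm:regret}
In the online problem, Algorithm~\ref{alg} with $\rho=\min\{1/\Lambda,\sqrt{H\comp/K}\}$ satisfies, for every admissible $f\in\cF$,
\[
\Reg(f)\le\wt O\Big(\sqrt{KH\comp}+H\comp\Big).
\]
\end{thm}

\begin{rem}\label{rem:unstable}
Both theorems hold for \emph{every} $f\in\cF$ if its cost is counted as $\Lambda H(1+\|f(z)\|_F^2)$ in each environment where $f(z)$ is not $\kappa$-stable. Here $\Lambda=\wt O(1)$. The true cost of $f$ in such an environment may be exponential in $H$.
\end{rem}

The theorem also covers the stationary version of the decoders of \citet{du2019}. Let the context contain a matrix $z\in\RR^{p\times\bar d}$ with $\|z\|\le1$. Let $f_\Theta(z)$ be the Riccati gain of the predicted dynamics $\Theta z$, or $0$ if they are not stabilizable.

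\begin{cor}\label{cor}
For $c_\Theta\ge1$ and $m=dp\log(3c_\Theta T^6)$, there is an algorithm with $\Reg(f_\Theta)\le\wt O(\sqrt{KHm}+Hm)$ for every admissible $f_\Theta$ such that $\|\Theta\|_F\le c_\Theta$ and, in all episodes, $\|\Theta z_k\|\le\kappa$ and $P_*(\Theta z_k)\preceq\kappa I$.
\end{cor}
The true dynamics need not be close to $\Theta z_k$. This corollary uses a finite cover, so its algorithm is not efficient.

Both theorems follow from the next bound, in which $1/s$ and $\Lambda$ are $\wt O(1)$.

\begin{prop}\label{prop}
For every $\rho\le1/\Lambda$ and every admissible $f\in\cF$,
\begin{align}
\EE\sum_{k=1}^K\big[\cE_k(\pi_k)+sq_k-\cE_k(f(z_k))\big]&\le\frac{\Lambda\comp}{\rho}+1,\label{eq:prop1}\\
\Reg(f)&\le\frac{\Lambda H\comp}{\rho}+\Lambda\rho K+1.\label{eq:prop2}
\end{align}
\end{prop}

\section{Lower Bounds}
\label{sec:lower}
The first lower bound shows that Theorem~\ref{thm:regret} has the optimal dependence on $K$, $H$ and the size of the class, up to logarithms, when $K\ge H\comp$. Realizability would not improve it.

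\begin{thm}\label{thm:lb1}
For all $H\ge1$ and $K\ge m\ge1$, there is a class of $2^m$ decoders for scalar systems with $\kappa=2$ that has the following property. Every algorithm has regret $\Omega(\sqrt{KHm})$ on some sequence of environments in which one admissible decoder of the class is exactly optimal throughout. The class lies in a linear class with $m$ parameters.
\end{thm}

The second shows that \eqref{eq:H} cannot be dropped, even for i.i.d.\ environments without contexts.

\begin{thm}\label{thm:lb2}
For every sufficiently large $H$, there are $\kappa,\bar d\le H^{O(1)}$ and a class of $N$ fixed gains, with $\log N=O(H\log H)$, that has the following property. For every $K\le2^H$ and every algorithm, there is a distribution over environments satisfying Assumption~\ref{asmp} under which all $N$ gains are admissible and the regret against one of them is at least $K$.
\end{thm}

Hence no bound $\mathrm{poly}(\kappa,\bar d,H,\log N)K^{1-c}$ with $c>0$ holds for all episode lengths. The threshold in \eqref{eq:H} is right up to the value of $c_0$.

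\section{Conclusion}
\label{sec:con}
Once episodes are long enough to learn each system coarsely, an agent can match the best decoder at the realizable rate, with no model of how contexts relate to dynamics. Our comparators are stationary gains, so the result does not contain that of \citet{du2019}, who allow short episodes and costs that vary within an episode. It would be interesting to treat time-varying comparators, to find the best exponent in \eqref{eq:H}, and to identify nonlinear systems that satisfy \eqref{eq:key}.

\appendix
\section{Proof of Main Results}
\label{sec:proofs}
We first derive the two theorems from Proposition~\ref{prop}.

\begin{proof}[Proof of Theorems~\ref{thm:transfer} and~\ref{thm:regret}]
Theorem~\ref{thm:regret} follows by substituting $\rho$ into \eqref{eq:prop2}. In the transfer problem, $p_k$ is independent of the $k$-th pair of context and environment. Dividing \eqref{eq:prop1} by $K$ therefore gives
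\[
\EE\,\cE(\hat\pi_z)+s\,\PP[\hat\pi_z\text{ runs }\Scratch]\le\EE\,\cE(f(z))+\frac{\Lambda^2\comp+1}{K}.
\]
Both terms on the left are nonnegative, and the two claims of Theorem~\ref{thm:transfer} follow.
\end{proof}

In this appendix, $C$ denotes a quantity bounded by $(\kappa\bar d\log H)^{O(1)}$, and $\wt C$ one bounded by $(\kappa\bar d\log T)^{O(1)}$. They may change from line to line. Only finitely many occur, and their exponents do not depend on $c_0$. Taking $c_0$ large in \eqref{eq:H} thus ensures $C\le H$ and $\wt C\le T$ for all of them. Until the proof of Proposition~\ref{prop} we fix one episode and condition on its environment, its context and the past.

\subsection{Useful Concentration Bounds}
Let $\omega=1+\max_{h\le H+1}\max\{\|w_h\|,\|\xi_h\|\}$. Gaussian concentration and a union bound give
\[
\PP[\omega>\omega_\delta]\le\delta\quad\text{for}\quad\omega_\delta=1+\sqrt{\bar d}+\sqrt{2\log(4H/\delta)}.
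\]
In particular $\EE\,\omega^8\le C$. By Cauchy--Schwarz, every event $\mathcal A$ satisfies
\begin{equation}\label{eq:rare}
\EE[\omega^4\one_{\mathcal A}]\le C\sqrt{\PP[\mathcal A]}.
\end{equation}

\begin{thm}[Theorem 2.1 of \citet{simchowitz2018}, with block length one]\label{thm:ols}
Let $y_0=0$ and $y_{h+1}=Fy_h+\varepsilon_h$ in $\RR^{\bar d}$, where $F$ has spectral radius at most one and the $\varepsilon_h$ are i.i.d.\ $\mathcal N(0,I)$. For $\delta\in(0,1/2)$ let
\[
\beta=\bar d\log(\bar d/\delta)+\log\det\sum_{j<n}F^j(F^j)^\top .
\]
There is a universal $c$ such that, if $n\ge c\beta$, the least squares estimate from $(y_h,y_{h+1})_{h\in[n]}$ satisfies $\|\hat F-F\|\le c\sqrt{\beta/n}$ with probability at least $1-\delta$.
\end{thm}

\subsection{The Cost of a Gain}
\begin{lem}\label{lem:pert}
There is $r\in(0,1]$ with $1/r\le\kappa^{O(1)}$ such that the following holds. If $\|M\|\le2\kappa$, $P_G(M)\preceq2\kappa I$ and $\epsilon:=\|M'-M\|+\|G'-G\|\le r$, then $P_{G'}(M')\preceq(1+\epsilon/r)P_G(M)$.
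\end{lem}
\begin{proof}
Put $P=P_G(M)$, $L'=A'+B'G'$ and $N'=Q+G'^\top RG'\succeq I$. The Lyapunov equation for $P$ gives $\|N'+L'^\top PL'-P\|\le\kappa^{O(1)}\epsilon$ when $\epsilon\le1$. Choose $r$ so that this is at most $\epsilon/(2r)$. Then $(1-\frac{\epsilon}{2r})N'+L'^\top PL'\preceq P$, and iterating gives $(1-\frac\epsilon{2r})P_{G'}(M')\preceq P$.
\end{proof}

\begin{lem}\label{lem:cost}
(a) All gains $G,G'$ satisfy $\cE(G)+\cE(G')\ge\frac12\|G-G'\|_F^2$.

(b) If $G$ is $2\kappa$-stable, the expected remaining cost of using $G$ from state $x$ at step $t$ is within $C(1+\|x\|^2)$ of $(H-t+1)\tr P_G$.

(c) $|J^*-H\tr P_*|\le C$.
\end{lem}
\begin{proof}
(a) Since $\EE x_hx_h^\top\succeq I$, \eqref{eq:square} gives $\cE(G)\ge\frac1H\sum_h\|G-G_h^*\|_F^2$. Add the same bound for $G'$.

(b) Telescoping $x_h^\top P_Gx_h$ shows that the cost equals
\[
x^\top P_Gx+(H-t+1)\tr P_G+\EE\,x_{H+1}^\top(Q_f-P_G)x_{H+1}.
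\]
By \eqref{eq:decay}, $\EE\|x_{H+1}\|^2\le C(1+\|x\|^2)$.

(c) We have $P_*\preceq P_{G_0}\preceq\kappa I$, so (b) for $G_*$ gives the upper bound. For the lower bound, run the optimal policy. The Riccati equation gives $\EE c_h\ge\EE[x_h^\top P_*x_h-x_{h+1}^\top P_*x_{h+1}]+\tr P_*$. Hence $J^*\ge H\tr P_*-\kappa\EE\|x_{H+1}\|^2$.

Comparison with $G_0$ shows that the optimal value matrices satisfy $P_h^*\preceq2\kappa^2I$. Thus $v_h=\EE x_h^\top P_h^*x_h$ obeys
\[
v_{h+1}=v_h-\EE c_h+\tr P^*_{h+1}\le\Big(1-\frac1{2\kappa^2}\Big)v_h+2\kappa^2d .
\]
So $\EE c_H\le v_H\le4\kappa^4d$, and $\EE\|x_{H+1}\|^2\le\kappa^2\EE c_H+d\le C$.
\end{proof}

For a gain $\bar G$, write $L=L_{\bar G}$, and let $P_{H+1}=Q_f$ and $P_h=Q+\bar G^\top R\bar G+L^\top P_{h+1}L$ be its value matrices. Define
\[
E_h=R\bar G+B^\top P_{h+1}L,\quad S_h=R+B^\top P_{h+1}B,\quad\Sigma_h=\sum_{j<h}L^j(L^j)^\top,\quad\gamma=\frac2H\sum_{h=1}^HE_h\Sigma_h .
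\]

\begin{lem}\label{lem:curv}
Let $G$ and $\bar G$ be $\kappa'$-stable, with $\kappa'\ge\kappa$, and let $\Delta=G-\bar G$. For some $\lambda_0(\kappa')\le\kappa'^{O(1)}$,
\[
\cE(G)\ge\cE(\bar G)+\langle\gamma,\Delta\rangle+\Big(\frac12-\lambda_0(\kappa')\cE(\bar G)\Big)\|\Delta\|_F^2 .
\]
\end{lem}
\begin{proof}
Consider any policy $\pi$ of the form $u_h=(\bar G+\Delta_h)x_h$, with state covariances $\Sigma_h'\succeq I$. Telescoping the value functions of $\bar G$ along its trajectory gives
\begin{equation}\label{eq:pdl}
J(\pi)-J(\bar G)=\sum_{h=1}^H\tr\big[(2\Delta_h^\top E_h+\Delta_h^\top S_h\Delta_h)\Sigma_h'\big].
\end{equation}
We have $I\preceq S_h\preceq\kappa'^{O(1)}I$. First take $\Delta_h=-S_h^{-1}E_h$. Since $J(\pi)\ge J^*$, we obtain
\begin{equation}\label{eq:graddom}
\frac1H\sum_h\|E_h\|_F^2\le\kappa'^{O(1)}\cE(\bar G).
\end{equation}

Next take $\Delta_h=\Delta$. From $L_G^j-L^j=\sum_{i<j}L_G^iB\Delta L^{j-1-i}$ and \eqref{eq:decay},
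\[
\|L_G^j-L^j\|\le j\kappa\kappa'(1-1/\kappa')^{(j-1)/2}\|\Delta\|.
\]
Summing over $j$ gives $\|\Sigma_h'-\Sigma_h\|\le\kappa'^{O(1)}\|\Delta\|$. Replace $\Sigma_h'$ by $\Sigma_h$ in the linear term of \eqref{eq:pdl}, and bound the error by Cauchy--Schwarz and \eqref{eq:graddom}. For some $a\le\kappa'^{O(1)}$ this yields
\[
\cE(G)-\cE(\bar G)\ge\langle\gamma,\Delta\rangle+\Big(1-a\sqrt{\cE(\bar G)}\Big)\|\Delta\|_F^2 .
\]
Finally, $a\sqrt{\cE(\bar G)}\le\frac12+\frac{a^2}{2}\cE(\bar G)$.
\end{proof}

\subsection{The Four Policies}
\begin{lem}\label{lem:guard}
Consider any of the four policies, with guard $\Guard(G,X)$ and $\|G\|_F\le2g$. On every sample path, all states and inputs have norm at most $C(X+\omega)$. If $G$ is $\kappa'$-stable with $\kappa'\ge\kappa$, they have norm at most $\kappa'^{c_1}\omega$ for a universal $c_1$. The second bound also holds for $X=\infty$.
\end{lem}
\begin{proof}
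Consider a stretch of steps that starts at $x$ and uses a $\kappa'$-stable gain, with or without the added $\xi_h$. By \eqref{eq:decay}, its states have norm at most $\sqrt{\kappa'}\|x\|+2\kappa'^{3/2}(1+\kappa)\omega$. An episode has at most three stretches, with gains $G_0,G,G_0$. This proves the second bound. For the first, $G$ is applied only at states of norm at most $X$, so the last stretch starts at norm at most $C(X+\omega)$.
\end{proof}

We can now fix
\begin{equation}\label{eq:params}
\begin{gathered}
X_1=(2\kappa)^{c_1}\omega_{H^{-20}},\qquad\kappa_1=6\kappa(1+4g^2)dX_1^2,\qquad\lambda=\max\{\lambda_0(\kappa_1),3/r^2\},\\
s=\frac1{768g^2\lambda},\qquad X_2=\kappa_1^{c_1}\omega_{T^{-20}},\qquad\tau=\lceil20\kappa_1\log T\rceil .
\end{gathered}
\end{equation}
Note that $X_1,\kappa_1,\lambda,1/s\le C$, while $X_1\le X_2\le\wt C$ and $\tau\le\wt C$.

\begin{lem}\label{lem:flag}
If $\|\bar G\|_F\le2g$ and $\bar G$ is not $\kappa_1$-stable, then $\PP[\max_h\|x_h\|\le X_1]\le H^{-20}$ under $\Kick$.
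\end{lem}
\begin{proof}
Let $l=\lceil16dX_1^2\rceil$, and suppose that $\|\Sigma_l\|\le4X_1^2$. Then $\sum_{j<l}\|L^j\|^2\le4dX_1^2$, so $\|L^{j_0}\|^2\le1/4$ for some $1\le j_0<l$. Splitting the series into blocks of length $j_0$ gives $\sum_{j\ge0}\|L^j\|^2\le6dX_1^2$. This makes $\bar G$ $\kappa_1$-stable, a contradiction.

Hence $v^\top\Sigma_lv>4X_1^2$ for some unit vector $v$. Since $X_2\ge X_1$, the event in question is unchanged if we remove the guard. Then, given $t$, $\xi_t$ and $x_1,\dots,x_h$, the variable $v^\top x_{h+l}$ is Gaussian with variance above $4X_1^2$. It lies in $[-X_1,X_1]$ with probability at most $1/2$. The event therefore has probability at most $2^{-\lfloor H/l\rfloor}\le H^{-20}$.
\end{proof}

\begin{lem}\label{lem:scratch}
There is $n\le C$ for which $\cE(\Scratch)\le s$, $|\EE\hat\jmath-J^*/H|\le s$ and $\PP[\cE(\hat G)>s]\le H^{-20}$. Moreover, $\|\hat G\|_F\le g$ always.
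\end{lem}
\begin{proof}
During $\Identify$, the vector $y_h=(x_h,\xi_h)$ follows the model of Theorem~\ref{thm:ols} with $F=\left[\begin{smallmatrix}L_{G_0}&B\\0&0\end{smallmatrix}\right]$, and $\sum_j\|F^j\|^2\le C$. Put $\epsilon=s/(8\kappa d)$. For some $n\le C$, the event $\mathcal S=\{\|\hat M-M\|\le r\epsilon\}$ then has probability at least $1-H^{-20}$.

On $\mathcal S$, Lemma~\ref{lem:pert} gives $\hat P\preceq P_{G_*}(\hat M)\preceq(1+\epsilon)P_*$, so $\Identify$ returns the Riccati gain of $\hat M$. A second application gives
\begin{equation}\label{eq:ce}
P_*\preceq P_{\hat G}(M)\preceq(1+\epsilon)\hat P\preceq(1+3\epsilon)P_* .
\end{equation}
Thus $\hat G$ is $2\kappa$-stable, and both $\tr P_{\hat G}$ and $\hat\jmath$ are within $s/2$ of $\tr P_*$. We always have $0\le\hat\jmath\le g^2$ and $\|\hat G\|_F\le g$. The claims about $\hat\jmath$ and $\cE(\hat G)$ now follow from Lemma~\ref{lem:cost}(b,c), because $C/H\le s/2$.

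On $\mathcal S\cap\{\omega\le\omega_{H^{-20}}\}$ the guard of $\Scratch$ never switches, by Lemma~\ref{lem:guard}. The complement of this event contributes at most $CH^{-9}$ to $J(\Scratch)$, by the same lemma and \eqref{eq:rare}. The first $n$ steps cost at most $C$ in expectation. Applying Lemma~\ref{lem:cost}(b) at step $n+1$, on $\mathcal S$, gives $J(\Scratch)\le H(\tr P_*+s/2)+C$. Lemma~\ref{lem:cost}(c) completes the proof.
\end{proof}

The next lemma extends \eqref{eq:key} to unstable centers $\bar G$, in terms of quantities that the agent can estimate. The expectation of each statistic is taken under the policy that records it.

\begin{lem}\label{lem:surrogate}
Let $\|\bar G\|_F\le2g$. There is $U\ge0$ such that, for every $\kappa$-stable $G$ and $\Delta=G-\bar G$:
\begin{itemize}
\item[(a)] $\cE(\Follow)\le U+T^{-2}$ and $|\EE Y-\EE\hat\jmath+\EE\Pi-U|\le2s$;
\item[(b)] $\cE(G)\ge U+\langle\EE Z,\Delta\rangle+(\frac12-\lambda U)\|\Delta\|_F^2-T^{-2}$;
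\item[(c)] $\max\{\cE(\Kick),\cE(\Audit)\}\le\cE(\Follow)+\wt C(1/H+\|\Delta\|_F^2)$.
\end{itemize}
\end{lem}
\begin{proof}
By Lemma~\ref{lem:guard}, the average cost per step and the unclipped statistics are at most $\wt C\omega^4$. Let $\Lambda_0\le\wt C$ be the value of this bound at $\omega=\omega_{T^{-20}}$. By \eqref{eq:rare}, clipping changes each expectation by at most $T^{-9}$. If $\bar G$ is $\kappa_1$-stable, the guard at $X_2$ switches only when $\omega>\omega_{T^{-20}}$. Removing it then also changes each of these expectations by at most $T^{-9}$.

We first compute $\EE Z$ for a $\kappa_1$-stable $\bar G$. Without the guard, only the part of $c_h$ that is bilinear in $\xi_t$ and $x_t$ contributes. Therefore
\[
\EE[c_t\xi_tx_t^\top\mid t]=2R\bar G\Sigma_t,\qquad
\EE[c_h\xi_tx_t^\top\mid t]=2B^\top(L^{h-t-1})^\top N_hL^{h-t}\Sigma_t\quad(h>t),
\]
where $N_h=Q+\bar G^\top R\bar G$ for $h\le H$ and $N_{H+1}=Q_f$. These terms sum to $2E_t\Sigma_t$. By \eqref{eq:decay}, those with $h>t+\tau$ have total norm at most $Ce^{-\tau/\kappa_1}$. Hence
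\begin{equation}\label{eq:bias}
\|\EE Z-\gamma\|_F\le T^{-8}\qquad\text{if $\bar G$ is $\kappa_1$-stable.}
\end{equation}

\emph{Case 1: $\bar G$ is $2\kappa$-stable.} Take $U=\cE(\bar G)$. The penalty $\Pi$ vanishes unless $\omega>\omega_{H^{-20}}$. The sum in $Z$ has at most $H+1$ terms, so $\Pi\le CH\omega^4$. By \eqref{eq:rare}, $\EE\Pi\le CH^{-9}\le s/2$. Together with Lemma~\ref{lem:scratch}, this gives (a). Part (b) follows from Lemma~\ref{lem:curv} and \eqref{eq:bias}. Without the guard, $\Kick$ costs $J(\bar G)+\EE\tr S_t$, and $\Audit$ costs at most $H\tr P_{\bar G}+C$ by Lemma~\ref{lem:cost}(b). Both are at most $J(\bar G)+C$, which gives (c).

\emph{Case 2: $\bar G$ is not $2\kappa$-stable.} By Lemma~\ref{lem:pert}, $\delta:=\|\Delta\|_F\ge r$. Take $U=\cE(\Follow)+\EE\Pi$. Part (a) follows from Lemma~\ref{lem:scratch}. Part (c) holds because its left side is at most $\wt C\le\wt C\delta^2/r^2$.

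For (b), suppose first that $\bar G$ is $\kappa_1$-stable. Then $U\ge\cE(\bar G)-T^{-9}$, and the map $u\mapsto u(1-\lambda\delta^2)$ is decreasing and $C$-Lipschitz. So (b) again follows from Lemma~\ref{lem:curv} and \eqref{eq:bias}.

Finally, suppose that $\bar G$ is not $\kappa_1$-stable. On the event $\{\max_h\|x_h\|\le X_1\}$ we have $1+\|Z\|_F\le CH\omega^4$. By Lemma~\ref{lem:flag} and \eqref{eq:rare}, the unclipped statistics satisfy $\EE\Pi\ge1+\EE\|Z\|_F-CH^{-9}$. After clipping we still have $U\ge\EE\Pi\ge\frac12+\|\EE Z\|_F$. Therefore
\[
U+\langle\EE Z,\Delta\rangle+\tfrac12\delta^2\le U(1+\delta+\delta^2)\le3U\delta^2/r^2\le\lambda U\delta^2 .
\]
The right side of (b) is thus negative, while $\cE(G)\ge0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop}}
Write $\EE_p$ for the expectation over $f\sim p_k$, and let $G_f=f(z_k)$. The \emph{mix loss} of episode $k$ is
\[
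\mu_k=-\frac1\eta\log\EE_p\exp(-\eta\ell_k(G_f)).
\]

\begin{lem}\label{lem:step}
There is $\Lambda\le\wt C$ such that the following holds whenever $\rho\le1/\Lambda$. Suppose that $\cF$ is finite, or that it is linear and $p_k$ is Gaussian. Then $\mu_k$ is finite, and for every $\kappa$-stable $G$,
\begin{equation}\label{eq:step}
\max\Big\{\cE(\pi_k)+sq_k,\ \cE(\wt\pi_k)-\frac{\Lambda\rho}H\Big\}\le\cE(G)+\EE[\mu_k-\ell_k(G)]+2T^{-2}.
\end{equation}
\end{lem}
\begin{proof}
\emph{First branch of the algorithm.} Here $\pi_k=\wt\pi_k=\Scratch$, so the left side is at most $2s$. Let $D=\|G_f-\hat G\|_F^2$. Since $\|\hat G\|_F\le g$, the branch condition gives
\[
\EE_pD=V+\|\bar G-\hat G\|_F^2\ge1/(4\lambda).
\]
For a finite class, $D\le4g^2$. In the Gaussian case, $\EE_pD^2\le3(\EE_pD)^2$, so $D\ge\EE_pD/2$ with probability at least $1/12$ by the Paley--Zygmund inequality. As $g^2\ge4$, in both cases $\EE_p\min\{D,1\}\ge1/(24g^2\lambda)$. Hence
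\[
\mu_k\ge\frac1\eta\EE_p\big[1-e^{-\eta D/4}\big]\ge\frac18\EE_p\min\{D,1\}\ge4s .
\]
By Lemmas~\ref{lem:cost}(a) and~\ref{lem:scratch}, $\EE\ell_k(G)\le\frac12(\cE(G)+s)+g^2H^{-20}\le\cE(G)+s$. This proves \eqref{eq:step}.

\emph{Second branch.} Put $\hat b=\frac14-\lambda\hat U$ and $\zeta=\|\hat\gamma\|_F+|\hat b|$. For $\Lambda\ge8$ we have $1-q_k-2\rho\ge1/2$. Clipping then gives $\zeta\le\wt C/\rho$ and $\EE\zeta^2\le\wt C/\rho$. Take $\Lambda$ large enough that $\eta\zeta\le1/(16g^2)$.

Let $\delta_f=\|G_f-\bar G\|_F$ and $\ell=\ell_k(G_f)$, so that $|\ell|\le\zeta(\delta_f+\delta_f^2)$. We claim that
\begin{equation}\label{eq:second}
\EE_p\big[\ell^2e^{\eta|\ell|}\big]\le C\zeta^2V .
\end{equation}
For a finite class this follows from $\delta_f\le2g$. In the Gaussian case, $V\le1$ implies $\EE_p\ell^4=O(\zeta^4V^2)$ and $\EE_pe^{2\eta|\ell|}\le\EE_pe^{1/8+\delta_f^2/4}\le2$. Cauchy--Schwarz gives the claim.

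We have $e^{-y}\le1-y+y^2e^{|y|}$, and $\EE_p\ell=\hat bV$ because $\bar G$ is the mean of $G_f$. So \eqref{eq:second} shows that $\mu_k$ is finite and $\mu_k\ge(\hat b-C\eta\zeta^2)V$. Let $U$ be as in Lemma~\ref{lem:surrogate}. By part (a), $|\EE\hat U-U|\le2s$. Since $\lambda s\le1/32$, for large enough $\Lambda$ we get
\[
\EE\mu_k\ge\Big(\frac14-\lambda U-2\lambda s-\frac{\wt C}\Lambda\Big)V\ge(2s-U)\lambda V=(2s-U)q_k .
\]
Lemmas~\ref{lem:scratch} and~\ref{lem:surrogate}(a) now give
\[
\cE(\pi_k)+sq_k\le(1-q_k)U+2sq_k+T^{-2}\le U+\EE\mu_k+T^{-2}.
\]
For the comparator, let $\Delta=G-\bar G$. Since $\EE\hat\gamma=\EE Z$, Lemma~\ref{lem:surrogate}(b) gives
\[
\EE\ell_k(G)\le\langle\EE Z,\Delta\rangle+\Big(\frac14-\lambda U+2\lambda s\Big)\|\Delta\|_F^2\le\cE(G)-U-\frac18\|\Delta\|_F^2+T^{-2}.
\]
Adding the last two displays cancels $U$:
\[
\cE(\pi_k)+sq_k+\frac18\|\Delta\|_F^2\le\cE(G)+\EE[\mu_k-\ell_k(G)]+2T^{-2}.
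\]
By Lemma~\ref{lem:surrogate}(c), $\cE(\wt\pi_k)-\cE(\pi_k)\le\rho\wt C(1/H+\|\Delta\|_F^2)$. For large enough $\Lambda$ this is at most $\Lambda\rho/H+\frac18\|\Delta\|_F^2$, and \eqref{eq:step} follows.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop}]
For a linear class, if $p_k$ is Gaussian, the unnormalized density of $p_{k+1}$ is the exponential of a quadratic. It is integrable because $\mu_k$ is finite. By induction every $p_k$ is Gaussian, and Lemma~\ref{lem:step} applies to all episodes.

The mix losses telescope. We claim that on every sample path
\begin{equation}\label{eq:ew}
\sum_k\mu_k=-\frac1\eta\log\EE_{f'\sim p_1}\exp\Big(-\eta\sum_k\ell_k(f'(z_k))\Big)\le\sum_k\ell_k(f(z_k))+\frac{\comp}\eta .
\end{equation}
For a finite class, keep only the term $f'=f$. For $f=f_\theta$, keep only the cube centered at $\theta$ with side $\epsilon/\sqrt m$, where $\epsilon=1/(c_\theta T^2)$. On this cube each $\eta\ell_k$ differs from its value at $\theta$ by at most $\epsilon(3+2c_\theta+4g)\le1/T$. The prior mass of the cube is at least $e^{-2}(\epsilon/(c_\theta\sqrt{2\pi m}))^m$. Since $3+m\log(\sqrt{2\pi m}\,c_\theta^2T^2)\le\comp$, the claim follows.

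Apply \eqref{eq:step} with $G=f(z_k)$, sum over $k$, take expectations and use \eqref{eq:ew}. The first entry of the maximum gives \eqref{eq:prop1}. The second, multiplied by $H$, gives \eqref{eq:prop2}.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem:unstable}]
In both branches, $|\EE\ell_k(G)|\le\wt C(1+\|G\|_F^2)$ for every $G$. Also $J(G_0)\le CH$. If $G$ is not $\kappa$-stable, apply \eqref{eq:step} to $G_0$ and then replace $\ell_k(G_0)$ by $\ell_k(G)$. For large enough $\Lambda$, this gives \eqref{eq:step} for $G$ with $J(G)$ replaced by $\Lambda H(1+\|G\|_F^2)$. The rest of the proof is unchanged.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
Run the algorithm with parameter $2\kappa$ on a $T^{-6}$-net of the ball $\{\|\Theta\|_F\le c_\Theta\}$. There is such a net with $\log N\le m$. Let $\Theta'$ be the net point nearest to $\Theta$, and put $G=f_\Theta(z_k)$ and $G'=f_{\Theta'}(z_k)$. The argument for \eqref{eq:ce} gives $P_{G'}(\Theta z_k)\preceq(1+CT^{-6})P_*(\Theta z_k)$. By \eqref{eq:riccati}, $\|G'-G\|_F\le CT^{-3}$. Lemma~\ref{lem:pert} shows that $G'$ is $2\kappa$-stable in the true environment, and \eqref{eq:pdl} gives $J_k(G')\le J_k(G)+CHT^{-3}$. Now apply Theorem~\ref{thm:regret} to $f_{\Theta'}$.
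\end{proof}

\section{Proof of the Lower Bounds}
\subsection{Proof of Theorem~\ref{thm:lb1}}
Present each context $i\in[m]$ for $\lfloor K/m\rfloor$ episodes, that is, for $T'=H\lfloor K/m\rfloor$ steps. Any remaining episodes repeat the last environment and contribute nonnegative regret. Let $\epsilon=(100T')^{-1/4}$. Under context $i$ take
\[
A=1/2,\qquad B=\sigma_i\epsilon,\qquad Q=R=1,\qquad Q_f=P_*,\qquad G_0=0,
\]
with independent uniform signs $\sigma_i$. The number $P_*\in[1,4/3]$ does not depend on the sign. The optimal policy is the gain $-\sigma_i\nu$, where $\nu=\epsilon P_*/(2+2\epsilon^2P_*)\in[\epsilon/4,\epsilon]$. The class consists of the $2^m$ maps $i\mapsto\pm\nu$.

Fix $i$ and the other signs. Let $\PP_\pm$ be the law of the interaction up to the end of the $T'$ steps of context $i$ when $\sigma_i=\pm1$. Let $\mathcal R_\pm$ be the regret on these steps. All sums below run over them. By \eqref{eq:square}, $\mathcal R_\pm\ge\EE_\pm\sum(u\pm\nu x)^2$. Also $\EE_+\sum x^2\le\mathcal R_++3T'$, because $J^*=(H+1)P_*\le3H$.

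We show that $\mathcal R_++\mathcal R_-=\Omega(\epsilon^2T')$, and may assume that $\mathcal R_+\le\epsilon^2T'$. Then
\[
\mathrm{KL}(\PP_+\|\PP_-)=2\epsilon^2\EE_+\sum u^2\le2\epsilon^2(4\mathcal R_++6\epsilon^2T')\le1/5,
\]
so the total variation distance is below $1/3$. Given the past, each state satisfies $|x|\le1/5$ with probability at most $1/6$. By Markov's inequality, $\PP_+[\sum x^2\ge T'/50]\ge2/3$. Since $(u+\nu x)^2+(u-\nu x)^2\ge2\nu^2x^2$,
\[
\mathcal R_++\mathcal R_-\ge2\nu^2\int\sum x^2\,\min\{d\PP_+,d\PP_-\}\ge\frac{\nu^2T'}{75}.
\]
Each context thus contributes $\Omega(\sqrt{T'})$ on average over the signs. The total is $\Omega(\sqrt{KHm})$.\qed

\subsection{Proof of Theorem~\ref{thm:lb2}}
In the construction, one weak actuator has a sign that is too expensive to learn within an episode. This sign is a hidden parity of other entries of $B$. The right gain multiplies those entries through the closed loop, but a short trajectory reveals almost nothing about which entries they are.

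\paragraph{Construction.}
Let $l=H-1$ and
\[
m=256H^2,\qquad\alpha=2H^3,\qquad S=12\alpha^4H^4,\qquad\beta=S^{-3/2}.
\]
The state has scalar coordinates $v^0,\dots,v^l$, $y^1,\dots,y^l$ and $o$. The input consists of $u^1,\dots,u^l\in\RR^m$ and a scalar $a$. Omitting the noise, the dynamics are
\[
v^0_{h+1}=0,\qquad v^j_{h+1}=v^{j-1}_h,\qquad y^j_{h+1}=\langle b^j,u_h^j\rangle,\qquad o_{h+1}=v_h^l+\beta\sigma a_h\qquad(j\in[l]).
\]
We take $R=I$ and $G_0=0$. The matrix $Q=Q_f$ is diagonal, with weight $\alpha/\beta$ on $o$ and weight $1$ elsewhere.

In each episode the vectors $b^j\in\{\pm1\}^m$ are drawn independently and uniformly. For $\theta\in[m]^l$, the law $\PP_\theta$ sets $\sigma=\prod_jb^j_{\theta_j}$. Under the reference law $\PP_0$, $\sigma$ is an independent uniform sign. With $e_i$ the standard basis of $\RR^m$, the gain $G_\theta$ is
\[
u^1=e_{\theta_1}v^0,\qquad u^j=e_{\theta_j}y^{j-1}\quad(2\le j\le l),\qquad a=-y^l .
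\]
There are $N=m^l$ such gains. For each of them and for $G_0$, the closed loop is nilpotent and its powers have entries bounded by $2$. So Assumption~\ref{asmp} and admissibility hold with $\kappa=H^{O(1)}$.

Write $v=(v_h^l)_{h\in[H]}$ and $a=(a_h)_{h\in[H]}$. The cost $J(0)\le H^{O(1)}$ of the zero gain does not depend on $b$ or $\sigma$, and every policy satisfies
\begin{equation}\label{eq:lbcost}
J(\pi)-J(0)=\EE\Big[\sum_{h,j}\big(\|u_h^j\|^2+\langle b^j,u_h^j\rangle^2\big)+(1+\alpha\beta)\|a\|^2+2\alpha\sigma\langle v,a\rangle\Big].
\end{equation}
Consider $G_\theta$ under $\PP_\theta$. Every $y_h^j$ has variance at most $H$, and $\alpha\beta\le1$, so the nonnegative terms total at most $2H^3$. For $h<H$, $a_h$ is independent of $v$. Apart from independent noise, $a_H$ equals $-\sigma v_1^0$ and $v_H^l$ equals $v_1^0$. The last term therefore has mean $-2\alpha$, and
\begin{equation}\label{eq:planted}
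J(G_\theta)\le J(0)-2H^3 .
\end{equation}

\paragraph{The agent gains little under $\PP_0$.}
Define
\[
F=2\alpha\langle v,a\rangle\,\one\{\|a\|^2\le S,\ 4\alpha^2\|v\|^2\le S\},
\]
so that $|F|\le S$. The quantity $\|a\|^2+2\alpha\sigma\langle v,a\rangle$ is always at least $-\alpha^2\|v\|^2$, and it is nonnegative when $\|a\|\ge2\alpha\|v\|$. It is therefore at least $\sigma F-\alpha^2\|v\|^2\one\{4\alpha^2\|v\|^2>S\}$. Since $\EE\|v\|^4\le3H^4$, the subtracted term has mean at most $1$. Under any of our laws, \eqref{eq:lbcost} gives for each episode
\begin{equation}\label{eq:gain}
\EE J_k(\wt\pi_k)\ge J(0)+\EE[\sigma F]-1 .
\end{equation}

Stop the episode just before an input would make $\sum_ha_h^2$ exceed $S$. The stopped trajectory determines $F$. Under $\PP_0$, its laws for $\sigma=1$ and $\sigma=-1$ have KL divergence at most $2\beta^2S$. Pinsker's inequality gives
\begin{equation}\label{eq:null}
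|\EE_0[\sigma F]|\le S\cdot\beta\sqrt S=1 .
\end{equation}

\paragraph{An episode reveals little about $\theta$.}
The \emph{record} of an episode consists of its states, its inputs and $\sigma$. Let $\varphi$ be the standard normal density. Under $\PP_0$, given the records so far, the posterior density of $b=(b^1,\dots,b^l)$ with respect to its prior is
\[
\frac1\psi\prod_{j,h}\varphi\big(y_{h+1}^j-\langle b^j,u_h^j\rangle\big),
\]
where $\psi$ is the prior mean of the product. The $b^j$ are thus conditionally independent. Let $\bar b^j$ be their posterior means. The law of $(b,\sigma)$ under $\PP_\theta$ has density $1+\sigma\prod_jb^j_{\theta_j}$ with respect to $\PP_0$. So, given the past, the likelihood ratio of the $k$-th record is
\[
W_k^\theta=1+\sigma\prod_j\bar b^j_{\theta_j}.
\]

Let $\mathcal B_k$ be the event that $|y^j_{h+1}|>4^H$ for some $j\in[l]$ and $h\in[H]$ in episode $k$. In the conditional law of the record under $\PP_0$, the factor contributed by these $lH$ coordinates is exactly $\psi$. Replacing it by the uniform density on $[-4^H,4^H]^{lH}$ gives another probability law: that of the same agent when these coordinates are drawn uniformly. It follows that
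\[
\PP_0\big[\mathcal B_k^c\text{ and }\psi\le8^{-H}(2\cdot4^H)^{-lH}\big]\le8^{-H}.
\]

When $\psi$ exceeds this threshold, the KL divergence of the posterior from the prior is at most $\log(1/\psi)\le2lH^2$, because $\varphi\le1$. The prior is a product of uniform signs. Superadditivity of KL and Pinsker's inequality then give $\sum_j\|\bar b^j\|^2\le4lH^2$. By Cauchy--Schwarz and the AM--GM inequality,
\[
\frac1N\sum_\theta|W_k^\theta-1|=\prod_j\frac{\|\bar b^j\|_1}m\le\Big(\frac{4H^2}m\Big)^{l/2}=8^{-l}.
\]
We always have $|W_k^\theta-1|\le1$. Hence some $\theta$ satisfies
\[
\sum_{k=1}^K\EE_0\big[|W_k^\theta-1|\,\one_{\mathcal B_k^c}\big]\le9K8^{-H}.
\]

\paragraph{Completing the proof.}
Fix this $\theta$. Censor the sequence of records by replacing the first record in which $\mathcal B_k$ occurs, and all later ones, by a fixed symbol. The total variation distance between two laws of a sequence is at most the sum of the expected distances between their conditional laws. The censored laws are therefore within $9K8^{-H}$. For the full records this implies
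\[
\mathrm{TV}(\PP_0,\PP_\theta)\le9K8^{-H}+\PP_\theta\Big[\bigcup_k\mathcal B_k\Big].
\]

Suppose that the regret against $G_\theta$ is less than $K$. By \eqref{eq:planted}, the expected total cost is at most $KJ(0)$. The event $\bigcup_k\mathcal B_k$ forces a cost of at least $16^H$, so its probability is at most $KJ(0)16^{-H}$. For $K\le2^H$ and large $H$ we conclude that $\mathrm{TV}(\PP_0,\PP_\theta)\le1/(2S)$. With \eqref{eq:null}, this gives $\EE_\theta[\sigma F]\ge-2$ in every episode. By \eqref{eq:planted} and \eqref{eq:gain}, the regret is then at least $(2H^3-3)K\ge K$, a contradiction.\qed

\section{Concrete Choice of the Parameters}
\label{sec:params}
The parameters are fixed in the following order, and none depends on a later one.
\begin{enumerate}
\item Set $g=\sqrt{2\kappa d}$, and take $r$ from Lemma~\ref{lem:pert}.
\item Take $X_1,\kappa_1,\lambda,s$ from \eqref{eq:params}, and then $n$ from Lemma~\ref{lem:scratch}.
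\item Take $X_2,\tau$ from \eqref{eq:params}, $\Lambda_0$ from the proof of Lemma~\ref{lem:surrogate}, and $\Lambda$ from Lemma~\ref{lem:step} and the proof of Remark~\ref{rem:unstable}.
\end{enumerate}
The first two groups depend only on $\kappa$, $d$, $d'$ and $H$. The third group depends on $K$, but the proofs require only that its members be small compared with $T$. This is why the threshold \eqref{eq:H} is independent of the number of episodes.

\end{document}
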